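# A Short Proof that MIR Closures of Rational Polyhedral Sets Are Polyhedra

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the theorem of Cook, Kannan and Schrijver (1990) that the split closure, or equivalently the mixed-integer rounding (MIR) closure, of a rational polyhedral set is a rational polyhedron. We evaluate each split disjunction at integral generators of the homogenized polyhedron and record the positive parts of the values. Dividing one sum into two parts shows that a smaller record means a stronger disjunction, and Dickson's lemma then leaves finitely many disjunctions. The argument applies to every rational polyhedron and every family of split disjunctions, and needs no description of edges, bases or cut coefficients.

## 1 Introduction

Consider a mixed-integer set with rational data,

$$P=\{v\in R^l,\ x\in Z^n \ :\ Cv+Ax\ge b,\ v,x\ge 0\}.$$

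Each row vector $\lambda$, with one entry per row of $(C\ A)$, yields the MIR inequality

$$(\lambda C)^+v+(-\lambda)^+(Cv+Ax-b)+\min\{\lambda A-\lfloor\lambda A\rfloor,r\mathbf 1\}x+r\lfloor\lambda A\rfloor x\ \ge\ r\lceil\lambda b\rceil, \tag{1}$$

where $r=\lambda b-\lfloor\lambda b\rfloor$, $a^+=\max\{a,0\}$, and operations on vectors act on each entry. The *MIR closure* of $P$ is what remains of its continuous relaxation when all these inequalities are imposed. Our subject is the theorem that this closure is a rational polyhedron.

Nemhauser and Wolsey [13] identified the MIR closure with the split closure, whose polyhedrality is due to Cook, Kannan and Schrijver [8]. Andersen, Cornuéjols and Li [1] and Vielma [15] reproved the theorem by passing to basic relaxations and studying their cuts. Dash, Günlük and Lodi [9] reproved it by bounding the multipliers $\lambda$ and their denominators; the textbook [7] also proceeds by bounding multipliers. A description of the closure can require exponentially many inequalities in the input length, even in dimension three [5].

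The work closest to ours is that of Averkov [3], who shortened and strengthened a result of Andersen, Louveaux and Weismantel [2]. He uses Dickson's lemma to show that any family of splits has a finite subfamily that dominates it on a given rational polyhedron. His theorem also covers sets more general than splits; see [10] for a further development. Both the dominance statement (Theorem 7 below) and the use of Dickson's lemma are taken from [3].

Averkov's proof has four preparatory steps. It describes each disjunctive hull through the edges of the polyhedron. It sorts the disjunctions by the edges that they preserve, remove or bisect. It finds a common denominator for the reciprocals of the distances at which edges are cut. Finally, it treats polyhedra containing lines by a change of lattice basis.

Our contribution is Lemma 5, a direct comparison of two splits that makes these four steps unnecessary and that we have not found in the literature. It works with an arbitrary integral generating set of a cone, so the numbers being compared are integers from the start. Continuous variables, unbounded directions and lines need no separate treatment in this comparison.

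Section 2 fixes notation and, to keep the paper self-contained, derives the known equivalence of MIR inequalities and split cuts. Section 3 contains the new proof. A reader who accepts the equivalence needs only Section 2.1 before turning to it. Section 4 is a supplement that recovers the bounds of [9] on the multipliers; the proof of polyhedrality does not use it.

## 2 Split cuts and MIR inequalities

### 2.1 The split closure

A *split* in $R^d$ is a pair $s=(\pi,\pi_0)\in Z^d\times Z$. Its two *sides* are the inequalities $\pi z\le\pi_0$ and $\pi z\ge\pi_0+1$. For a polyhedron $Q\subseteq R^d$, let

$$Q_s=\operatorname{conv}\{z\in Q\ :\ \pi z\le\pi_0\ \text{ or }\ \pi z\ge\pi_0+1\}.$$

A *split cut* is an inequality valid for some $Q_s$.

When $Q$ is the continuous relaxation of $P$, we have $z=(v,x)$. The *splits for $P$* are those in which $\pi$ vanishes on $v$, and for them we write $\pi x$ in place of $\pi z$. The *split closure* of $P$ is the intersection of the sets $Q_s$ over all splits for $P$.

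### 2.2 Equivalence of the two closures

Append the slacks $Cv+Ax-b$ to the continuous variables and clear denominators. This is a rational affine bijection of the relaxation that keeps $x$ fixed, so it preserves the splits. We may therefore assume that the relaxation is

$$Q=\{(v,x)\ge0\ :\ Cv+Ax=b\},$$

with $m$ equations and integral data. Up to a rescaling of $\lambda$, inequality (1) becomes

$$(\lambda C)^+v+\min\{\lambda A-\lfloor\lambda A\rfloor,r\mathbf 1\}x+r\lfloor\lambda A\rfloor x\ \ge\ r\lceil\lambda b\rceil. \tag{2}$$

Given $\lambda\in R^m$ and a split $s=(\pi,\pi_0)$ for $P$, put

$$h=(\lambda C)^+v+(\lambda A-\pi)^+x,\qquad \Delta=\pi_0+1-\pi x,\qquad \rho=\lambda b-\pi_0 .$$

Every point of $Q$ satisfies

$$h\ge0\qquad\text{and}\qquad h\ge\lambda b-\pi x=\rho+\Delta-1. \tag{3}$$

Suppose that $0<\rho<1$, so that $\rho=r$ and $\pi_0+1=\lceil\lambda b\rceil$. Consider the inequality

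$$h\ge r\Delta, \tag{4}$$

which is a relaxed MIR inequality in the terminology of [9]. With all variables moved to the left, the coefficient of $x_i$ is $(a-\pi_i)^++r\pi_i$, where $a=(\lambda A)_i$. Over integers $\pi_i$, this is smallest at $\lfloor a\rfloor$ or $\lfloor a\rfloor+1$, and the minimum is $\min\{a-\lfloor a\rfloor,r\}+r\lfloor a\rfloor$. Hence (2) implies (4) on $Q$ for every $\pi$, and coincides with (4) for a suitable $\pi$.

**Lemma 1** *Every MIR inequality is valid for $Q_s$ for some split $s$ for $P$.*

**Proof** If $r=0$, then (2) holds on all of $Q$. Otherwise choose $s$ so that (2) coincides with (4). On the side $\Delta\le0$, the first part of (3) gives $h\ge r\Delta$. On the side $\Delta\ge1$, the second part gives $h\ge r+\Delta-1\ge r\Delta$. ∎

For the converse we use a membership linear program as in Bonami [6]. The fact that basic multipliers suffice is known from [1]; see also [11].

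**Lemma 2** *For each split $s$ for $P$ there is a finite set $\Lambda_s$ such that every point of $Q\setminus Q_s$ violates (2) for some $\lambda\in\Lambda_s$. Each member of $\Lambda_s$ is an integral vector divided by a subdeterminant of $(C\ A)$.*

**Proof** We may assume that $Q\neq\emptyset$. After discarding dependent equations, which receive multiplier zero, we may also assume that $(C\ A)$ has rank $m$. The hyperplanes $(\lambda C)_j=0$ and $(\lambda A)_i=\pi_i$ then divide $R^m$ into finitely many pointed polyhedra. Let $\Lambda_s$ consist of their vertices. These have the stated form by Cramer's rule.

Let $z^*=(v^*,x^*)\in Q\setminus Q_s$, and evaluate $h$ and $\Delta$ at $z^*$. Then $0<\Delta<1$. The program

$$\min\{\pi x\ :\ Cv+Ax=\Delta b,\ \ 0\le(v,x)\le z^*\}$$

is bounded and has the feasible point $\Delta z^*$. If a feasible point $y$ had value at most $\Delta\pi_0$, then $y/\Delta$ and $(z^*-y)/(1-\Delta)$ would be points of $Q$ on the two sides of $s$, giving $z^*\in Q_s$. So the optimal value exceeds $\Delta\pi_0$.

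By duality, this value is the maximum of $\Delta\lambda b-h$ over $\lambda\in R^m$. That function of $\lambda$ is affine on each of the polyhedra above, so some $\lambda\in\Lambda_s$ attains the maximum. For this $\lambda$ we have $h<\rho\Delta$. Now (3) gives $\rho>0$ and $(1-\rho)(1-\Delta)>0$, that is, $0<\rho<1$. Thus $z^*$ violates (4), and hence (2). ∎

**Corollary 3** ([13]) *The MIR closure of $P$ equals its split closure.*

## 3 A short proof that the closure is a polyhedron

In this section $Q=\{z\in R^d: Mz\ge q\}$ is any rational polyhedron. We use the Minkowski–Weyl theorem in its rational form [14, Chapter 7]: a cone is defined by finitely many rational homogeneous linear inequalities if and only if it is generated by finitely many integral vectors.

Fix integral generators $u_1,\dots,u_N$ of the cone

$$K=\{(z,t)\ :\ Mz\ge tq,\ t\ge0\}.$$

A split $s=(\pi,\pi_0)$ defines two linear forms with integral coefficients,

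$$f_s(z,t)=\pi z-\pi_0t,\qquad g_s(z,t)=(\pi_0+1)t-\pi z.$$

Their sum is $t$, which does not depend on $s$ and is non-negative on $K$. Replacing $s$ by $(-\pi,-\pi_0-1)$ exchanges the two forms. Let

$$K_s=\{y\in K: f_s(y)\le0\}+\{y\in K: g_s(y)\le0\}.$$

The first lemma is Balas's description of a disjunctive hull [4], specialized to splits.

**Lemma 4** *$Q_s=\{z:(z,1)\in K_s\}$. In particular, $Q_s$ is a rational polyhedron.*

**Proof** The inclusion $\subseteq$ holds because $K_s$ is convex. Conversely, let $(z,1)=(p,t)+(p',1-t)$ with both terms in $K$, $f_s(p,t)\le0$ and $g_s(p',1-t)\le0$.

If $0<t<1$, then $z$ is a convex combination of $p/t$ and $p'/(1-t)$, which lie in $Q_s$. Otherwise, by symmetry, let $t=0$. Then $p'\in Q$, $\pi p'\ge\pi_0+1$ and $Mp\ge0$. For large $\tau\geq 1$ the point $p'+\tau p\in Q$ satisfies one side of $s$, since $\pi(p'+\tau p)$ is either constant or unbounded in $\tau$. As $z=p'+p$ lies between $p'$ and this point, $z\in Q_s$.

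Finally, $K_s$ is a sum of two rational polyhedral cones, so it is one itself by the Minkowski–Weyl theorem. ∎

We now attach to each split the vector

$$w(s)=\big(f_s(u_1)^+,\dots,f_s(u_N)^+,\ g_s(u_1)^+,\dots,g_s(u_N)^+\big)\in Z_+^{2N}.$$

**Lemma 5** *If $w(s)\le w(s')$, then $Q_s\subseteq Q_{s'}$.*

**Proof** Write $f,g$ for the forms of $s$ and $f',g'$ for those of $s'$. By Lemma 4 it suffices to show $K_s\subseteq K_{s'}$. Since $K_{s'}$ is closed under addition and the hypothesis treats the two forms symmetrically, we need only show that each $y\in K$ with $f(y)\le0$ lies in $K_{s'}$.

Write $y=\sum_i\mu_iu_i$ with $\mu\ge0$. Let $y^1$ be the sum of the terms with $g'(u_i)>0$, and $y^2$ the sum of the others. Clearly $g'(y^2)\le0$. The hypothesis gives $g(u_i)\le g'(u_i)^+$ for every $i$, and therefore

$$g(y^1)\le g'(y^1)\qquad\text{and}\qquad g(y^2)\le0 .$$

As $f+g=f'+g'\ge0$ on $K$, these two inequalities imply $f'(y^1)\le f(y^1)$ and $f(y^2)\ge0$. Hence

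$$f'(y^1)\ \le\ f(y^1)\ \le\ f(y^1)+f(y^2)\ =\ f(y)\ \le\ 0,$$

and $y=y^1+y^2\in K_{s'}$. ∎

**Lemma 6** (Dickson [12]) *Every set $W\subseteq Z_+^k$ has a finite subset $W_0$ such that each $w'\in W$ satisfies $w\le w'$ for some $w\in W_0$.*

**Proof** If not, we can choose an infinite sequence in $W$ in which no term is greater than or equal to an earlier one. Every infinite sequence of non-negative integers has an infinite non-decreasing subsequence. Passing to such a subsequence once for each coordinate gives a contradiction. ∎

**Theorem 7** *Let $Q$ be a rational polyhedron and $S$ any non-empty set of splits. There is a finite set $S_0\subseteq S$ such that each $s'\in S$ satisfies $Q_s\subseteq Q_{s'}$ for some $s\in S_0$. Consequently, $\bigcap_{s\in S}Q_s=\bigcap_{s\in S_0}Q_s$ is a rational polyhedron.*

**Proof** Apply Lemma 6 to $W=\{w(s):s\in S\}$, and let $S_0$ contain one split for each vector of $W_0$. The first claim follows from Lemma 5, and the second from Lemma 4. ∎

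**Corollary 8** *The MIR closure of a mixed-integer set $P$ with rational data is a rational polyhedron. It is obtained by adding finitely many MIR inequalities to the continuous relaxation.*

**Proof** Let $S$ be the set of splits for $P$. Theorem 7 and Corollary 3 give the first claim. By Lemma 2, the MIR inequalities with $\lambda\in\bigcup_{s\in S_0}\Lambda_s$ cut off every point of the relaxation outside $\bigcap_{s\in S_0}Q_s$, which gives the second. ∎

## 4 Bounds on the multipliers

Dickson's lemma says nothing about the size of the multipliers in Corollary 8, whereas Theorem 13 of [9] bounds them. For completeness we recover that bound. The denominators come from Lemma 2. The remaining step is the rounding argument of [9, Lemma 12], which we write out and for which we claim no novelty.

We return to the equality form of Section 2.2, with integral data. As in [9], let $\Psi$ be the maximum of $|\det B|$ over square submatrices $B$ of $C$, with $\Psi=1/m$ when $C=0$.

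**Proposition 9** ([9]) *A point of $Q$ outside the MIR closure violates (2) for some $\lambda\in(-m\Psi,m\Psi)^m$ such that $\lambda$, $r$ and $\lambda A-\lfloor\lambda A\rfloor$ have a subdeterminant of $(C\ A)$ as a common denominator.*

**Proof** By Lemmas 1 and 2, the point violates (2) for some $\lambda$ with such a denominator. Consider the cone of vectors $\mu$ for which each entry of $(\mu,\mu C)$ is non-negative if the corresponding entry of $(\lambda,\lambda C)$ is non-negative, and non-positive otherwise. This cone is pointed. If $C\ne0$, Cramer's rule shows that it has integral generators with entries at most $\Psi$ in absolute value. If $C=0$, it is an orthant, generated by signed unit vectors.

By Carathéodory's theorem, $\lambda$ is a non-negative combination of at most $m$ distinct generators. Separating the weights into integer and fractional parts gives $\lambda=\mu+\lambda'$. Here both terms lie in the cone, $\mu$ is integral, and $\lambda'\in(-m\Psi,m\Psi)^m$.

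Passing from $\lambda$ to $\lambda'$ preserves the denominator, $r$ and $\lambda A-\lfloor\lambda A\rfloor$. Moreover, $(\lambda C)^+=(\mu C)^++(\lambda'C)^+$. At any point of $Q$, the slack of (2) for $\lambda$ minus the slack for $\lambda'$ is therefore

$$(\mu C)^+v+r\mu(Ax-b)=\big((\mu C)^+-r\mu C\big)v\ \ge\ 0 .$$

So the point also violates the MIR inequality of $\lambda'$. ∎
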